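# On Prescribed Iterates of Augmented Lagrangians for Separable and Equality Constrained Convex Problems with and without Constraint Qualification

Claude

*Autonomous unpublished manuscript*

**Abstract.** *The augmented Lagrangian method with a constant penalty is known to converge without a constraint qualification when it minimizes a strictly convex quadratic subject to linear equalities and differentiable convex separable inequalities. This note determines which sequences it can produce, assuming exact inner minimization and the existence of a nearest feasible problem. A sequence $y^k\in\mathbb R^d$ forms the first $d$ components of the iterates for some problem if and only if it has finite 2-variation and the tails $t_k=(\sum_{l\ge k}\|y^{l+1}-y^l\|^2)^{1/2}$ are square summable. It does so for a problem satisfying the Slater condition if and only if the tails are summable. The examples need only $d+3$ variables, the identity Hessian, one $C^1$ inequality, and two equalities. One equality suffices precisely when the steps are also $O(1/k)$. On feasible problems, the first characterization extends to the inexact algorithm SMALSE-M up to a square summable perturbation.*

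**Keywords**

Augmented Lagrangians, constraint qualification, convex interpolation, SMALSE-M, worst-case examples.

## 1. Introduction

The subject of this note is the problem

$$\min_{x\in\Omega_S,\;Bx=0} f(x),\qquad f(x)=\tfrac12x^TAx-b^Tx, \tag{1}$$

where $A\in\mathbb R^{n\times n}$ is symmetric positive definite, $B\in\mathbb R^{m\times n}$, and

$$\Omega_S=\{x\in\mathbb R^n: h_i(x_i)\le0,\ i=1,\dots,s\}\ne\emptyset .$$

The functions $h_i$ act on disjoint blocks of variables. They are convex and differentiable, and $\nabla h_i\ne0$ wherever $h_i=0$. We assume throughout that $B\Omega_S$ has an element $\bar u$ of least norm, as it does if the problem is feasible or $\Omega_S$ is compact. The minimizer of $f$ on $\{x\in\Omega_S:Bx=\bar u\}$ is denoted by $\bar x$. It solves Eq. (1) in the feasible case and the nearest feasible problem otherwise.

The augmented Lagrangian method goes back to Hestenes [12] and Powell [13]. Rockafellar [15] identified it with the proximal point method for the dual. Its variant SMALSE-M (see [8]) keeps the penalty fixed and controls the inner precision adaptively. Dostál and Beremlijski [7] showed that the iterates converge even if the Slater condition fails. Infeasible problems are treated in [4], [5], and [7], and in a general convex setting by Andrews, Carpentier, and Taylor [1], who also obtain rates for the residuals. Algebraic rates for constraints with a given order of contact appear in [9].

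Our aim is to find everything that can be added to the statement that the iterates converge. For $y=\{y^k\}_{k\ge1}\subset\mathbb R^d$, put $\delta_k=\|y^{k+1}-y^k\|$, $t_k=(\sum_{l\ge k}\delta_l^2)^{1/2}$, and

$$V(y)=\sup_{j_1<j_2<\cdots}\sum_i\|y^{j_{i+1}}-y^{j_i}\|^2,\qquad E(y)=\sum_kt_k^2=\sum_kk\delta_k^2,\qquad S(y)=\sum_kt_k. \tag{2}$$

Theorem 1 shows that the first $d$ components of the exact iterates range over precisely the following sequences.

| Problems | Sequences |
|---|---|
| all | $V+E<\infty$ |
| with one equality | $V+E<\infty$ and $\sup_k k\delta_k<\infty$ |
| satisfying the Slater condition | $S<\infty$ |

The necessity of these conditions has a short proof. Most of the work goes into the converse, where a single problem must reproduce every term of a given infinite sequence. The inequality constraint of this problem is $C^1$, as permitted in [7], but it need not be quadratic. For quadratic constraints we prove an approximate version for finitely many iterations.

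The closest earlier results known to us concern other methods. Bolte and Pauwels [3], strengthening an example of Torralba, constructed Tikhonov paths of infinite length by convex interpolation. Siegel and Wojtowytsch [16] described the possible decay of function values along convex gradient flows. We know of no earlier characterization of the primal iterates of the augmented Lagrangian method.

## 2. Optimality Conditions

Let $L(x,\lambda,\varrho)=f(x)+\langle\lambda,Bx\rangle+\frac\varrho2\|Bx\|^2$. Given $\varrho>0$ and $\lambda^0$, the *exact iterates* are

$$x^k=\arg\min_{x\in\Omega_S}L(x,\lambda^{k-1},\varrho),\qquad\lambda^k=\lambda^{k-1}+\varrho Bx^k,\qquad k\ge1. \tag{3}$$

With $g^k=Ax^k-b+B^T\lambda^k$, the first relation is equivalent to

$$x^k\in\Omega_S,\qquad\langle g^k,x-x^k\rangle\ge0\quad\text{for all }x\in\Omega_S. \tag{4}$$

A problem *generates* $y$ if, for some $\varrho$ and $\lambda^0$, the first $d$ components of $x^k$ equal $y^k$ for every $k\ge1$.

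The dual function of the nearest feasible problem and the initial gap are

$$q(\lambda)=\min_{x\in\Omega_S}\big(f(x)+\langle\lambda,Bx-\bar u\rangle\big),\qquad G=f(\bar x)-q(\lambda^0).$$

Clearly $q\le f(\bar x)$. A Lagrange multiplier of a feasible problem is a vector $\lambda$ with $q(\lambda)=f(\bar x)$. One exists under the Slater condition, which requires $Bx=0$ at an interior point of $\Omega_S$. We write $\|x\|_A^2=x^TAx$ and denote the least eigenvalue of $A$ by $\lambda_{\min}$.

## 3. SMALSE-M

SMALSE-M updates the multipliers as in Eq. (3), but it accepts any $\tilde x^k\in\Omega_S$ at which the projected gradient $e^k$ of $L(\cdot,\tilde\lambda^{k-1},\varrho)$ satisfies

$$\|e^k\|\le\min\{M_k\|B\tilde x^k\|,\eta_k\},\qquad 0<\eta_k\le\eta.$$

Put $L_k=L(\tilde x^k,\tilde\lambda^{k-1},\varrho)$. If $M_k=M_{k-1}$ and $L_k<L_{k-1}+\frac\varrho2\|B\tilde x^k\|^2$, then $M_{k+1}=\beta M_k$ with a fixed $\beta\in(0,1)$. Otherwise $M_{k+1}=M_k$. By [7, Lem. 1], the gradient $\tilde g^k$ at $\tilde x^k$ satisfies

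$$\langle\tilde g^k,x-\tilde x^k\rangle\ge\langle e^k,x-\tilde x^k\rangle\quad\text{for all }x\in\Omega_S. \tag{5}$$

The exact iterates have $e^k=0$, so each example below is also a run of SMALSE-M. In the other direction, a standard monotonicity argument gives the following.

**Proposition 1.** *Let $\tilde x^k$ be produced by SMALSE-M for a feasible problem, and let $x^k$ be the exact iterates with the same $\varrho$ and $\lambda^0$. Then*

$$\sum_k\|\tilde x^k-x^k\|_A^2\le\lambda_{\min}^{-1}\sum_k\|e^k\|^2<\infty.$$

*Proof:* Put $\pi^k=\tilde\lambda^k-\lambda^k$. Adding Eq. (4) at $x=\tilde x^k$ and Eq. (5) at $x=x^k$ gives

$$\|\tilde x^k-x^k\|_A^2+\varrho^{-1}\langle\pi^k,\pi^k-\pi^{k-1}\rangle\le\langle e^k,\tilde x^k-x^k\rangle .$$

Since $\pi^0=0$, the second terms on the left have nonnegative partial sums. The first inequality follows by the Cauchy–Schwarz inequality.

The second belongs to the known analysis of the algorithm (see [8]), and we include a short argument. The definition of $q$ and Eq. (5) give

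$$q(\tilde\lambda^{k-1})+\varrho\|B\tilde x^k\|^2\le L_k+\tfrac\varrho2\|B\tilde x^k\|^2\le q(\tilde\lambda^k)+\frac{\|e^k\|^2}{2\lambda_{\min}}.$$

If $M_k\to0$, then $q(\tilde\lambda^k)$ eventually increases by at least $\frac\varrho2\|B\tilde x^k\|^2$ in step $k$. Otherwise $M_k$ is eventually constant, and $L_k$ eventually increases by at least this amount. Both sequences are bounded above, so $\|B\tilde x^k\|$ and $\|e^k\|$ are square summable. □

## 4. Variation

We turn to the necessary conditions. The monotonicity of the residuals and the dual ascent inequality used below are familiar from the proximal point method (see [1] and [15]).

We also use a theorem of Daniilidis, David, Durand-Cartagena, and Lemenant [6]: *a bounded sequence in $\mathbb R^m$ with $\|z^j-z^l\|\le\|z^k-z^l\|$ for all $k\le j\le l$ satisfies $\sum_k\|z^{k+1}-z^k\|<\infty$.* Its application to proximal sequences is theirs as well.

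**Proposition 2.** *The exact iterates $x=\{x^k\}$ converge to $\bar x$. If Eq. (2) is evaluated in the norm $\|\cdot\|_A$, then:*

*(i) $E(x)\le G$ and $V(x)\le4G$.*

*(ii) If the problem is feasible and has a Lagrange multiplier, then $S(x)<\infty$.*

*(iii) If $B$ has rank one, then $\|x^{k+1}-x^k\|=O(1/k)$.*

*Proof:* (i) Put $u^k=Bx^k$, $v^k=u^k-\bar u$, $\xi_k=\|u^k\|^2-\|\bar u\|^2$, and $q_k=q(\lambda^k)$. The minimality of $\bar u$ gives $\langle\bar u,v^k\rangle\ge0$, so $\xi_k\ge\|v^k\|^2$. By Eq. (4), for $j,k\ge1$ we have $q_k=f(x^k)+\langle\lambda^k,v^k\rangle$ and

$$\tfrac12\|x^j-x^k\|_A^2\le q_j-q_k-\langle\lambda^j-\lambda^k,v^j\rangle. \tag{6}$$

Adding the two instances with indices $k$ and $k+1$, we get

$$\|x^{k+1}-x^k\|_A^2\le\varrho\langle u^{k+1},u^k-u^{k+1}\rangle\le\tfrac\varrho2(\xi_k-\xi_{k+1}). \tag{7}$$

Hence $\xi_k$ is nonincreasing and $t_k^2\le\varrho\xi_k/2$. Using $x^k$ as a trial point for $q(\lambda^{k-1})$ gives

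$$q_k-q_{k-1}\ge\varrho\langle u^k,v^k\rangle=\tfrac\varrho2(\xi_k+\|v^k\|^2). \tag{8}$$

Summation yields $E\le G$.

For $i\le j$ we have $-\langle u^i,v^j\rangle\le-\langle v^i,v^j\rangle\le\frac12(\|v^i\|^2+\xi_i)$. Thus Eq. (6) and Eq. (8) imply $\|x^j-x^k\|_A^2\le4(q_j-q_k)$ for $k<j$. Therefore $V\le4G$, and $x^k$ converges.

To identify the limit, note that

$$f(x^k)\le f(\bar x)-\langle\lambda^k,v^k\rangle\le f(\bar x)+\|v^k\|\Big(\|\lambda^0\|+\varrho\sum_{i\le k}\|v^i\|\Big).$$

As $\xi_k$ is monotone and summable, $\|v^k\|=o(k^{-1/2})$ and the bracket is $O(k^{1/2})$. So the limit is $\bar x$.

(ii) Now $\bar u=0$ and $q(\lambda)\le q_k+\langle\lambda-\lambda^k,u^k\rangle$ for every $\lambda$. Consequently, $q(\lambda)\ge q_k$ implies $\|\lambda-\lambda^k\|\le\|\lambda-\lambda^{k-1}\|$. Taking for $\lambda$ a Lagrange multiplier shows that $\{\lambda^k\}$ is bounded. Taking $\lambda=\lambda^l$, $l\ge k$, shows that the theorem from [6] applies. Hence $S\le\sqrt{\varrho/2}\,\sum_k\|u^k\|<\infty$.

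(iii) The residuals lie on a line, and by Eq. (7) $u^{k+1}$ lies between $0$ and $u^k$. So $\lambda^{k+1}-\lambda^0=(1+\tau)(\lambda^k-\lambda^0)$ with $0\le\tau\le1/k$, and

$$g^{k+1}-(1+\tau)g^k=A(x^{k+1}-x^k)-\tau(Ax^k-b+B^T\lambda^0).$$

By Eq. (4), the scalar product of the left side with $x^{k+1}-x^k$ is nonpositive. The claim follows because $\{x^k\}$ is bounded. □

## 5. Construction

In this section $y$ is a nonconstant sequence with $V+E<\infty$. The notation $X\lesssim Y$ means $X\le CY$ with an absolute constant $C$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$. Intervals of indices consist of integers, and $I_a=[2^a,2^{a+1})$ for $a\ge0$.

Put $\ell_a=\sum_{l\ge2^a}\delta_l$. For any sequence, the Cauchy–Schwarz inequality gives $\ell_a\le\sum_{c\ge a}2^{c/2}t_{2^c}$, so

$$\sum_a2^{a/2}\ell_a\lesssim\sum_a2^at_{2^a}\le2S. \tag{9}$$

Since $V\le\ell_0^2$, $E\le S^2$, and $k\delta_k\le S$, the three classes in the introduction are nested.

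We first choose the approximate size of the residuals.

**Lemma 1.** *Let $\alpha\in\{3/4,2\}$. There are numbers $p_k>0$ such that:*

*(i) $k^{1/4}p_k$ is nonincreasing and $k^\alpha p_k$ is nondecreasing.*

*(ii) $P:=\sum_kp_k^2\lesssim V+E$. If $\alpha=2$ and $S<\infty$, then $\sum_kp_k<\infty$.*

*(iii) $t_k\lesssim p_k$ and $t_k/p_k\to0$.*

*(iv) $\|y^j-y^k\|^2\lesssim\sum_{l=k}^{j-1}p_l^2$ for $k<j$.*

*Proof:* Let $V_k=V(\{y^l\}_{l\ge k})$, so that $\|y^j-y^k\|^2\le V_k-V_j$ for $k<j$. Define $c_a\ge0$ by

$$c_a^2=t_{2^a}^2+2^{-a}(V_{2^a}-V_{2^{a+1}}).$$

Then $\sum2^ac_a^2\le2E+V$. Moreover, $V_{2^a}\le\ell_a^2$ and Eq. (9) give $\sum2^ac_a\lesssim S$.

Choose $\gamma_a\ge1$ tending to infinity so slowly that $\sum2^a\gamma_a^2c_a^2\le2\sum2^ac_a^2$ and, if $S<\infty$, also $\sum2^a\gamma_ac_a<\infty$. Set

$$p_k=\sup_a\gamma_ac_a\,\psi(k/2^a),\qquad\psi(t)=\min\{t^{-1/4},t^{-\alpha}\}.$$

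Statement (i) is inherited from $\psi$. Statement (ii) follows from $\sum_k\psi(k/2^a)^r\le2^a\int_0^\infty\psi^r$ with $r=2$ and $r=1$. For $k\in I_a$ we have $p_k\ge\gamma_ac_a/4\ge\gamma_at_k/4$, which gives (iii).

By (i), $p_j\asymp p_k$ whenever $j\asymp k$. For $j<2k$, statement (iv) therefore follows from $\|y^j-y^k\|^2\le(j-k)t_k^2$. The blocks $I_a$ that meet $[k,j)$ lie in $(k/2,2j)$, so

$$\sum_{a:\,I_a\cap[k,j)\ne\emptyset}\ \sum_{l\in I_a}p_l^2\lesssim\sum_{l=k}^{j-1}p_l^2\qquad\text{for }j\ge2k. \tag{10}$$

Since $V_k-V_j$ is at most the sum of $2^ac_a^2$ over these blocks, (iv) also holds for $j\ge2k$. □

We shall use the following consequences of (i):

$$p_k-p_j\ge\frac{j-k}{4j}\,p_k\quad(k<j),\qquad p_k-p_{k+1}\asymp\frac{p_k}k. \tag{11}$$

We also need three classical inequalities (see [10] and [11]). For a nonnegative sequence $c$, let $(\mathcal Mc)_l$ be the supremum of its means over the intervals containing $l$. The Hardy–Littlewood maximal inequalities and Hardy's inequality read

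$$\sum_l(\mathcal Mc)_l^2\lesssim\sum_lc_l^2,\qquad\#\{l:(\mathcal Mc)_l>\tau\}\lesssim\frac1\tau\sum_lc_l,\qquad\sum_l\Big(\frac{c_1+\dots+c_l}l\Big)^2\le4\sum_lc_l^2. \tag{12}$$

For $l\in I_a$, let $\mu_l$ be the square of the largest mean of $\delta$ over the intervals $J$ with $l\in J\subset I_a$. Put $\omega_l=\mu_l+p_l^2/l$. The first inequality in Eq. (12) gives

$$\sum_{l\in I_a}\mu_l\lesssim t_{2^a}^2,\qquad\sum_{l\in I_a}l\,\omega_l\lesssim\sum_{l\in I_a}p_l^2. \tag{13}$$

All squared distances between the iterates will be controlled by

$$R(k,j)=\sum_{l=k}^{j-1}\min\{l-k+1,\,j-l\}\,\omega_l,\qquad k<j.$$

**Lemma 2.** *For $k<j$,*

$$\frac{j-k}j\sum_{l=k}^{j-1}p_l^2\lesssim R(k,j)\qquad\text{and}\qquad\|y^j-y^k\|^2\lesssim R(k,j).$$

*Proof:* Each positive integer occurs at most twice among the coefficients $\min\{l-k+1,j-l\}$. Thus any $r$ of them have sum at least $r^2/4$.

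For $j\le8k$, this gives $R(k,j)\gtrsim(j-k)^2p_k^2/k$ and hence the first claim. For $j>8k$, the coefficients with $2k\le l\le j/2$ are at least $l/2$. The first claim then follows from $\sum_{2k\le l\le j/2}p_l^2\gtrsim\sum_{l=k}^{j-1}p_l^2$.

For $j\ge2k$, the second claim follows from the first and Lem. 1(iv). For $j<2k$, the interval $[k,j)$ splits into at most two intervals $J$, each within one block. For each of them,

$$\Big(\sum_{l\in J}\delta_l\Big)^2\le|J|^2\min_{l\in J}\mu_l\le4R(k,j).\qquad\square$$

The next lemma is the main step. An isolated long step of $y$ requires a sudden drop of the residual, by Eq. (7). If this drop is parallel to a large multiplier, it changes the cost by more than the length of the step allows. We therefore make the irregular part of the residual orthogonal to the multiplier. This turns the multiplier, and we keep it in a narrow cone by reversing the sense of rotation at suitable indices.

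**Lemma 3.** *Assume either that $m=2$, $\alpha=2$, and $Q=P$, or that $m=1$, $\alpha=3/4$, and $Q=P+\sup_ll^2\omega_l<\infty$. Then there are $u^k\in\mathbb R^m$ with the following properties, where $\sigma^k=u^1+\dots+u^k$ and $\zeta_l=\langle\sigma^l,u^l-u^{l+1}\rangle$.*

*(i) $\|u^k\|\asymp p_k$ and $\|\sigma^k\|\asymp p_1+\dots+p_k$. The vectors $\sigma^k/\|\sigma^k\|$ converge to a vector $\hat\sigma$, and $\langle\hat\sigma,u^k\rangle>0$ for all $k$.*

*(ii) $\|u^l\|^2-\|u^{l+1}\|^2\asymp\omega_l$.*

*(iii) $\langle u^j,u^k-u^j\rangle\gtrsim\sum_{l=k'}^{j-1}\omega_l$ for $k<j$, where $k'=\max\{k,\lceil j/2\rceil\}$.*

*(iv) $\sum_l|\zeta_l|\lesssim P$, and $\big(\sum_{l=k}^{j-1}|\zeta_l|\big)^2\lesssim Q\,R(k,j)$ for $k<j$.*

*Proof: Step 1: the irregular part.* Let $I'_a=I_{a-1}\cup I_a\cup I_{a+1}$, with $I_{-1}=\emptyset$. By the second inequality in Eq. (12), there is a node $k_a\in I_a$ such that the mean of $\mu$ over every interval $J$ with $k_a\in J\subset I'_a$ is $\lesssim2^{-a}\sum_{l\in I'_a}\mu_l$. Note that $k_0=1$.

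Let $J_a=[k_a,k_{a+1})$. Denote by $\bar\mu_a$ the mean of $\mu$ on $J_a$, and by $\nu_a\ge\bar\mu_a$ its largest mean over an initial or terminal segment of $J_a$. Adjoining $k_{a+1}$ to a terminal segment at most doubles its length. Hence Eq. (13) and Lem. 1(iii) give

$$\nu_a\lesssim2^{-a}p_{2^a}^2,\qquad\nu_a=o(2^{-a}p_{2^a}^2).$$

Let $\Delta_k$ be the distance from $k$ to the nearest node, and put

$$W_k=2\nu_a\Delta_k-\sum_{l=k_a}^{k-1}(\mu_l-\bar\mu_a),\qquad k_a\le k\le k_{a+1}.$$

The sum equals minus the corresponding sum over $[k,k_{a+1})$, so its modulus is at most $\nu_a\Delta_k$. Thus $W$ vanishes at the nodes, and for $k\in J_a$

$$\nu_a\Delta_k\le W_k\le3\nu_a\Delta_k,\qquad|W_k-W_{k+1}-\mu_k|\le3\nu_a\lesssim p_k^2/k. \tag{14}$$

We take $w_k=\pm\sqrt{W_k}$, with a sign that is constant on each $J_a$ and is specified below. Then $|w_k|\lesssim p_k$ and $w_k/p_k\to0$.

*Step 2: definition for $m=2$.* Identify $\mathbb R^2$ with $\mathbb C$, and let $K\ge1$. In Steps 2 and 3, the constants $C$ and those in $O(\cdot)$ do not depend on $K$.

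Write $\sigma^k=\Lambda_k\mathrm e^{\mathrm i\theta_k}$, start from $\Lambda_0=\theta_0=0$, and define

$$z_k=Kp_k+\mathrm iw_k,\qquad u^k=\mathrm e^{\mathrm i\theta_{k-1}}z_k.$$

Then $Kp_k\le\Lambda_k-\Lambda_{k-1}\le|z_k|$ and

$$\theta_k-\theta_{k-1}=\arctan\frac{w_k}{\Lambda_{k-1}+Kp_k},\qquad|\theta_k-\theta_{k-1}|\le\frac{|w_k|}{Kkp_k}. \tag{15}$$

On $J_a$ we choose the negative sign if $\theta_{k_a-1}\ge0$ and the positive sign otherwise. The angle moves monotonically on $J_a$, by an amount that is at most $C/K$ and tends to zero as $a\to\infty$. The choice of signs therefore ensures $|\theta_k|\le C/K$.

If the sign changes infinitely often, then $\theta_k\to0$. Otherwise $\theta_k$ is eventually monotone. In both cases it converges. As also $|\arg u^k|\le C/K$, statement (i) holds once $K$ is a sufficiently large absolute constant. So does (ii), by Eq. (11), Eq. (14), and $\|u^k\|^2=K^2p_k^2+W_k$.

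*Step 3: proof of (iii).* Put $\tau=(j-k)/j$ and $\chi=\theta_{k-1}-\theta_{j-1}$. We have $|\chi|\le C\tau/K$, by Eq. (15) if $j\le2k$ and by the bound on the angles otherwise. Moreover,

$$\langle u^j,u^k\rangle=\operatorname{Re}(\mathrm e^{\mathrm i\chi}z_k\bar z_j),\qquad|z_k\bar z_j|\le CK^2p_kp_j,\qquad|\operatorname{Im}(z_k\bar z_j)|\le CKp_kp_j.$$

So $\langle u^j,u^k\rangle=\operatorname{Re}(z_k\bar z_j)+O(\tau p_kp_j)$. With Eq. (11), this gives

$$\langle u^j,u^k-u^j\rangle\ge(K^2/4-C)\,\tau p_kp_j+w_j(w_k-w_j). \tag{16}$$

We claim that

$$w_j(w_k-w_j)\ge\frac14\sum_{l=k'}^{j-1}\mu_l-C\tau p_kp_j. \tag{17}$$

If $j>2k$, then $\tau>1/2$, and both the left side and the sum are $O(p_kp_j)$, the latter by Eq. (13). If $j\le2k$, then $k'=k$, and Eq. (14) gives

$$\sum_{l=k}^{j-1}\mu_l=W_k-W_j+O(\tau p_kp_j).$$

There are now two cases.

- If $\Delta_k\le2(j-k)$, then $\Delta_j\le3(j-k)$. Both $W_k$ and $W_j$ are then $O(\tau p_kp_j)$, and Eq. (17) follows.
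- If $\Delta_k>2(j-k)$, then $k$ and $j$ lie in the same $J_a$, and $\Delta_k\le2\Delta_j$. Thus $w_k$ and $w_j$ have the same sign, and $W_k\le6W_j$. Hence $w_j(w_k-w_j)=c\,(W_k-W_j)$ for some $c\in[1/4,1]$, and Eq. (17) follows again.

Finally, $\sum_{l=k'}^{j-1}p_l^2/l\le C\tau p_kp_j$. We fix a sufficiently large absolute $K$, and Eq. (16) and Eq. (17) yield (iii).

*Step 4: proof of (iv).* By construction, $\langle\sigma^{l-1},u^l\rangle=K\Lambda_{l-1}p_l$. Therefore

$$\zeta_l=K\Lambda_l(p_l-p_{l+1})-K(\Lambda_l-\Lambda_{l-1})p_l+\|u^l\|^2 .$$

Since $\Lambda_l\ge lp_l$, we get $|\zeta_l|\lesssim p_l\Lambda_l/l$. Hardy's inequality gives $\sum_l(\Lambda_l/l)^2\lesssim P$, and the Cauchy–Schwarz inequality gives $(\Lambda_l/l)^2\lesssim P/l$. Together they imply

$$\sum_{l=k}^{j-1}(\Lambda_l/l)^2\lesssim P\,\frac{j-k}j.$$

Statement (iv) follows from the Cauchy–Schwarz inequality and Lem. 2.

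*Step 5: the case $m=1$.* Take $u^k=|z_k|=(K^2p_k^2+W_k)^{1/2}$. Statement (i) is clear, and (ii) holds as in Step 2. Since $u^{k'}\asymp u^j$,

$$u^j(u^k-u^j)\ge u^j(u^{k'}-u^j)\gtrsim(u^{k'})^2-(u^j)^2,$$

which gives (iii).

As $\alpha=3/4$, we have $p_1+\dots+p_l\le4lp_l$. Hence $0\le\zeta_l\lesssim l\omega_l$, and $\sum_l\zeta_l\lesssim P$ by Eq. (13). For $j\ge2k$, Eq. (10), Eq. (13), and Lem. 2 give $\sum_{l=k}^{j-1}\zeta_l\lesssim R(k,j)$, which proves (iv) in this range.

For $j<2k$ and any $r>0$, at most $2r$ coefficients in $R(k,j)$ are less than or equal to $r$. Thus

$$\sum_{l=k}^{j-1}\omega_l\le\frac{2rQ}{k^2}+\frac{R(k,j)}r.$$

Minimizing over $r$ gives $\big(\sum_{l=k}^{j-1}l\omega_l\big)^2\le32\,Q\,R(k,j)$. □

The last lemma turns points and normals into a differentiable constraint. General results of this kind are due to Azagra and Mudarra [2]. We prove the special case that we need.

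**Lemma 4.** *Let $x^k\to x^\infty$ in $\mathbb R^n$, and let unit vectors $\mathbf n^k\to\mathbf n^\infty$ satisfy $\langle\mathbf n^k,x^j-x^k\rangle<0$ for all distinct $j,k\in\mathbb N\cup\{\infty\}$. Let $\Pi$ be the intersection of the half-spaces $\langle\mathbf n^k,x-x^k\rangle\le0$, $k\le\infty$. Then there is a convex $C^1$ function $h$ with $\min h=-1$ such that $\Omega=\{h\le0\}$ is compact, lies in $\Pi$, and contains all $x^k$, $k\le\infty$. We may also require $\Omega$ to contain a given closed ball in $\Pi$.*

*Proof:* For finite $k$, the distances from $x^k$ to the other bounding hyperplanes have a positive infimum, by the assumed convergence. So $\Pi$ contains a closed ball of radius at most $1/k$ that touches the $k$-th hyperplane at $x^k$.

Let $\{v^l\}$ be dense in the open half-space $\langle\mathbf n^\infty,v\rangle<0$. Around each $v^l$ choose a closed ball $U_l$ in this half-space. Then $\langle\mathbf n^k,\cdot\rangle<0$ on $U_l$ except for finitely many $k\in\mathbb N$, and $x^\infty$ satisfies the exceptional constraints strictly. So for a small $\varepsilon_l>0$, the ball $x^\infty+\varepsilon_lU_l$ lies in $\Pi$ and within distance $1/l$ of $x^\infty$.

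The union of $\{x^\infty\}$, all these balls, and the given ball is compact. Let $\Omega$ be its convex hull. Every point of $\Omega$ other than $x^\infty$ lies in a nondegenerate closed ball contained in $\Omega$, so it has at most one outer unit normal. An outer unit normal at $x^\infty$ has a nonpositive scalar product with every $v^l$, so it equals $\mathbf n^\infty$.

The gauge $\gamma$ of $\Omega$ with respect to an interior point thus has a unique subgradient at every other point. By [14, Thm. 25.1 and Cor. 25.5.1], the convex function $h=\gamma^2-1$ is $C^1$. □

## 6. Characterization

We can now combine the estimates with the construction.

**Theorem 1.** *Let $y=\{y^k\}_{k\ge1}\subset\mathbb R^d$. Consider the exact iterates Eq. (3) for problems satisfying the assumptions of Sec. 1.*

*(i) Some problem generates $y$ if and only if $V(y)+E(y)<\infty$.*

*(ii) Some feasible problem with a Lagrange multiplier generates $y$ if and only if $S(y)<\infty$. The same holds for problems satisfying the Slater condition.*

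*(iii) Some problem with $\operatorname{rank}B=1$ generates $y$ if and only if $V(y)+E(y)<\infty$ and $\sup_kk\delta_k<\infty$.*

*In each case we can prescribe $\varrho>0$ and take $\lambda^0=0$ and a feasible problem with $A=I$, $s=1$, $h_1\in C^1$, and compact $\Omega_S$. Its size is $m=2$, $n=d+3$ in (i) and (ii), and $m=1$, $n=d+2$ in (iii). In (i) we can also achieve*

$$\tfrac15\big(V(y)+E(y)\big)\le G\le C\big(V(y)+E(y)\big) \tag{18}$$

*with an absolute constant $C$.*

*Proof:* Necessity and the left inequality in Eq. (18) follow from Prop. 2. A constant sequence is generated by taking for $\Omega_S$ a ball centered at $b=(y^1,0,0)$, with $B$ selecting the last $m$ variables.

For a nonconstant sequence, apply Lem. 3 with $m=2$ in (i) and (ii) and with $m=1$ in (iii). In the last case $Q$ is finite, since $l^2\mu_l\le4\sup_k(k\delta_k)^2$ and $lp_l^2\le P$.

*Step 1: the values of the cost.* As usual in convex interpolation (see [17]), we first find values that satisfy all the pairwise convexity inequalities. For a small absolute $\kappa>0$, put

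$$\phi_1=0,\qquad\phi_{l+1}=\phi_l+\zeta_l+\kappa\omega_l,\qquad D(j,k)=\phi_j-\phi_k+\langle\sigma^k,u^j-u^k\rangle.$$

For $k<j$, summation by parts gives

$$D(j,k)=\sum_{i=k+1}^j\big(\langle u^i,u^i-u^j\rangle+\kappa\omega_{i-1}\big),$$

$$D(k,j)=\sum_{i=k+1}^j\big(\langle u^i,u^k-u^i\rangle-\kappa\omega_{i-1}\big).$$

In the first sum, $\langle u^i,u^i-u^j\rangle\ge\frac12(\|u^i\|^2-\|u^j\|^2)$. By Lem. 3(ii),

$$D(j,k)\gtrsim\sum_{l=k}^{j-1}(l-k+1)\,\omega_l.$$

In the second sum we use Lem. 3(iii). Its right side contains $\omega_{i-1}$, so it absorbs the negative term if $\kappa$ is small. Each $\omega_l$ appears for $l<i\le\min\{j,2l\}$, and hence

$$D(k,j)\gtrsim\sum_{l=k}^{j-1}\min\{j-l,l\}\,\omega_l.$$

We have shown that

$$\min\{D(j,k),D(k,j)\}\gtrsim R(k,j). \tag{19}$$

Next, $\sum_l\omega_l\lesssim P$ by Eq. (13), and $\sum_{l=k}^{j-1}\omega_l\le R(k,j)$. Together with Lem. 3(iv), this shows that $\phi_k$ converges and

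$$|\phi_k|\lesssim P,\qquad|\phi_j-\phi_k|^2\lesssim Q\,R(k,j). \tag{20}$$

Finally, Lem. 3(ii) and (iii) give

$$\|u^j-u^k\|^2=\|u^k\|^2-\|u^j\|^2-2\langle u^j,u^k-u^j\rangle\lesssim R(k,j). \tag{21}$$

*Step 2: the iterates.* For a large $N\ge1$, define

$$x^k=(y^k,r_k,u^k),\qquad b=(y^1,0,0),\qquad B(y,r,u)=\sqrt{N/\varrho}\;u,$$

where $r_k>0$ is given by

$$r_k^2=N^2Q+2N\phi_k-\|y^k-y^1\|^2-\|u^k\|^2.$$

The quantities $|\phi_k|$, $\|y^k-y^1\|^2$, and $\|u^k\|^2$ are all $\lesssim Q$. So $r_k$ is well defined and $r_k\ge N\sqrt Q/2$ once $N$ exceeds an absolute constant.

By Lem. 2, Eq. (20), and Eq. (21), we have $|r_j^2-r_k^2|\lesssim N\sqrt{Q\,R(k,j)}$. Division by $r_j+r_k\ge N\sqrt Q$ shows that

$$\|x^j-x^k\|^2\le C\,R(k,j),\quad\text{with }C\text{ independent of }N. \tag{22}$$

With $A=I$ and $\lambda^0=0$, the multiplier update along these points gives $g^k=x^k-b+N(0,0,\sigma^k)$. Since $\|x^k-b\|^2=N^2Q+2N\phi_k$,

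$$\langle g^k,x^j-x^k\rangle=N\,D(j,k)-\tfrac12\|x^j-x^k\|^2.$$

By Eq. (19) and Eq. (22), we can fix an absolute $N$ such that

$$\langle g^k,x^j-x^k\rangle\ge\omega_{\min\{j,k\}}>0\qquad\text{for all }j\ne k. \tag{23}$$

*Step 3: the constraint.* The points $x^k$ converge to a point $x^\infty$ with $Bx^\infty=0$. By Eq. (23), $\langle g^k,x^\infty-x^k\rangle\ge\omega_k>0$. Put $\mathbf n^k=-g^k/\|g^k\|$.

If $\sum p_k=\infty$, then $\mathbf n^k\to\mathbf n^\infty=-(0,0,\hat\sigma)$, and

$$\langle\mathbf n^\infty,x^j-x^\infty\rangle=-\langle\hat\sigma,u^j\rangle<0.$$

If $\sum p_k<\infty$, then $g^k$ converges to a vector with a positive $r$-component. So $\mathbf n^k$ converges again, and $\langle\mathbf n^\infty,x^j-x^\infty\rangle<0$ follows from Eq. (23).

Lemma 4 now provides $h_1$ and $\Omega_S$ for which Eq. (4) holds for every $k$. Hence the points $x^k$ are the exact iterates. The point $x^\infty$ is feasible, and

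$$G\le\tfrac12\|x^\infty-b\|^2\lesssim Q.$$

For $m=2$ we have $Q=P\lesssim V+E$, which proves Eq. (18).

In case (ii), $\sum p_k<\infty$ by Lem. 1(ii). The vectors $g^k$ are then bounded, and their $r$-components are at least $N\sqrt Q/2$. For large $r$, the closed unit ball centered at $(0,r,0)$ therefore lies in $\Pi$. Including it in $\Omega_S$ gives the Slater condition. □

**Remark 1.** *By Prop. 1, statement (i) also describes the first $d$ components of the SMALSE-M iterates on feasible problems, provided that sequences with a square summable difference are identified.*

Quadratic constraints are enough to approximate any finite part of the sequence, at the price of more variables and equalities. Indeed, two-sided bounds on the variables suffice, and these are separable convex quadratic constraints.

**Corollary 1.** *Let $V(y)+E(y)<\infty$, $T\in\mathbb N$, and $\varepsilon,\varrho>0$. There is a feasible problem with $A=I$ and a box $\Omega_S$ such that, for $\lambda^0=0$, the first $d$ components of the $k$-th exact iterate are within $\varepsilon$ of $y^k$ for all $k\le T$, and $G\le C(V(y)+E(y))+\varepsilon$.*

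*Proof:* Take the problem from Thm. 1(i) and a box $X\supset\Omega_S$. Let $\Gamma$ be the matrix with rows $g^1,\dots,g^T$. Let $Z\subset\mathbb R^T$ be a box with lower bounds $\langle g^k,x^k\rangle$ and upper bounds exceeding all components of $\Gamma x$, $x\in X$. The polytope $X'=\{x\in X:\Gamma x\in Z\}$ contains $\Omega_S$. By Eq. (4), it yields the same first $T$ iterates.

For $\tau>0$, minimize $f(x)+\frac12\|z\|^2$ on the box $X\times\tau Z$ subject to

$$Bx=0,\qquad v:=\tau^{-1}\Gamma x-\tau^{-2}z=0.$$

Suppose that $k\le T$ and that the multipliers after $k-1$ steps tend to $(\lambda^{k-1},0)$ as $\tau\to0$. Comparison with the trial point $(x^k,\tau\Gamma x^k)$ shows that $v$ stays bounded at the $k$-th iterate. It also shows that every cluster point $(x,v)$ satisfies

$$x\in X',\qquad L(x,\lambda^{k-1},\varrho)+\tfrac\varrho2\|v\|^2\le L(x^k,\lambda^{k-1},\varrho).$$

Hence $x=x^k$ and $v=0$, and the approximation follows by induction. The feasible point $(\bar x,\tau\Gamma\bar x)$ gives $G\le\frac12\|\bar x-b\|^2+o(1)$, and the first term was estimated in Step 3. □

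In particular, suppose that a continuous function $\Phi$ of the first $d$ components of $T$ iterates is bounded by $G$ for all bound and equality constrained problems with $A=I$, in all dimensions. Then $\Phi(y^1,\dots,y^T)\le C(V(y)+E(y))$ for every sequence $y$. Up to an absolute constant, every such estimate is thus a consequence of Prop. 2(i).

The theorem also determines the possible monotone lower bounds on the error. Results of a similar form for function values along gradient flows are in [16].

**Corollary 2.** *Let $\varepsilon_k$ decrease to zero. There is a feasible problem in $\mathbb R^3$ whose exact iterates satisfy $\|x^k-\bar x\|\ge\varepsilon_k$ for all $k$. A problem of some dimension with this property and the Slater condition exists if and only if $\sum_k\varepsilon_k/\sqrt k<\infty$.*

*Proof:* For the sequence of iterates, $\|x^k-\bar x\|\le\ell_a$ on $I_a$. So the necessity of the summability condition follows from Prop. 2(ii) and Eq. (9).

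For the examples, put $y^1=\varepsilon_1$ and $y^{2^{a+1}}=\varepsilon_{2^a}$, and interpolate linearly. Then $y^k$ decreases to zero, $y^k\ge\varepsilon_k$, and $\delta_k=2^{-a}(y^{2^a}-y^{2^{a+1}})$ on $I_a$. Thus $V\le\varepsilon_1^2$, $E\le2\varepsilon_1^2$, and $k\delta_k\le2\varepsilon_1$, so Thm. 1(iii) applies.

Moreover, $t_{2^a}\le\sum_{c\ge a}2^{-c/2}y^{2^c}$, which gives

$$S\lesssim\sum_c2^{c/2}y^{2^c}\lesssim\sum_k\varepsilon_k/\sqrt k.$$

If the last sum is finite, Thm. 1(ii) applies. □

## 7. Examples

Two scalar examples show that the three classes in Thm. 1 are distinct.

**Example 1.** *No problem generates the convergent sequence $(-1)^k/k$, since $E=\infty$. Consider instead $y^1=y^2=0$ and*

$$y^k=\frac{(-1)^k}{k\sqrt{\log k}\,\log\log k},\qquad k\ge3.$$

*Here $V\le4\sum_k|y^k|^2<\infty$, $E<\infty$, and $k\delta_k$ is bounded. So $y$ is generated by a problem in $\mathbb R^3$ with one equality.*

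*The first $T$ steps of $y$ have total length of order $\sqrt{\log T}/\log\log T$. This is close to the largest possible growth, because $E<\infty$ and the Cauchy–Schwarz inequality give the bound $o(\sqrt{\log T})$ for every problem. By Eq. (9), the length is finite whenever a Lagrange multiplier exists.*

**Example 2.** *Let $y^1=0$, and let $y^{k+1}-y^k$ equal $1/(\sqrt k\,\log k)$ for $k=2,4,8,\dots$ and zero otherwise. The sequence is monotone and bounded, so $V<\infty$. Also $E\asymp\sum_{a\ge1}a^{-2}<\infty$. Hence $y$ is generated by a problem in $\mathbb R^4$ with two equalities.*

*Since $k\delta_k$ is unbounded, $y$ is not generated by any problem with one equality, nor by any feasible problem with a Lagrange multiplier. In those two cases the steps are always $O(1/k)$. In general they are $o(k^{-1/2})$, and this example shows that the exponent cannot be improved.*
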